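\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\bbW}{{\bf W}}
\newcommand{\bx}{{\bf x}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Optimal rates for estimators of the semicircle density]{Optimal uniform rates for kernel estimators of the semicircle density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20, 62G07; Secondary 15B52}
\keywords{Wigner matrices, kernel estimator, lower bound, spectral edge, domain of attraction of normal law}

\begin{abstract}
Zhou proved that kernel estimators of the semicircle density are uniformly consistent on $[-2,2]$ when the matrix entries have six moments. We determine how far this can be improved for real i.i.d.\ entries. With $p$ moments, $2\le p<4$, the Cauchy kernel achieves the error $o_P(n^{-(p-2)/6})$. Examples show that no smaller rate holds for all such laws, whatever nonnegative kernel and bandwidth are used. The underlying cube-root bound has an explicit constant, which is sharp for the Cauchy kernel, and it gives uniform consistency in the whole domain of attraction of the normal law. For infinite variance with a smooth regularly varying tail, the least error over all nonnegative kernels and bandwidths is asymptotic to $\{nP(|X|>b_n)/(2\pi)\}^{1/2}$, where $b_n$ is the normalizing constant.
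\end{abstract}

\maketitle

\section{Introduction}

Since the work of Wigner \cite{W}, the semicircle law has been extended in two directions: to entries with fewer moments, and to intervals whose length shrinks with the dimension. Accounts of the two subjects can be found in the book \cite{BS} and the lectures \cite{BK}. This paper deals with an estimation problem in which the two directions limit each other.

Let $X$ be a nondegenerate real random variable with $EX=0$ for which
$$l(x)=EX^2I(|X|\le x)$$
varies slowly at infinity. Thus $X$ belongs to the domain of attraction of the normal law. As in \cite{Z}, set $b=\inf\{x>0:l(x)>0\}$ and
$$
b_n=\begin{cases}(nEX^2)^{1/2}&\text{if } EX^2<\infty,\\
\inf\{x\ge b+1: nl(x)\le x^2\}&\text{if } EX^2=\infty.\end{cases}
$$
We study the real symmetric matrix
\begin{equation}\label{wigner}
\bbW_n=(W_{ij})=b_n^{-1}(X_{ij})_{n\times n},
\end{equation}
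whose entries on and above the diagonal are independent. The $X_{ij}$, $i<j$, are copies of $X$. The $X_{ii}$ are identically distributed with mean zero, and have finite variance if $X$ has. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\bbW_n$ and $\nu_n$ their empirical measure.

Zhou \cite[Theorem 2]{Z} showed that $\nu_n$ converges weakly, almost surely, to the law with density
$$f(x)=(2\pi)^{-1}\sqrt{4-x^2}\,I(|x|\le2).$$
He also introduced kernel estimators of $f$. Their uniform consistency on $[-2,2]$ is proved in \cite[Theorem 3]{Z} under $EX^6<\infty$ and $E|X_{11}|^3<\infty$, for bandwidths $h\to0$ with $nh^2\to\infty$.

Local semicircle laws give more. They hold up to the edges under subexponential decay \cite{EYY}, under slightly more than four moments \cite{GNTT}, and under a fourth moment condition \cite{GNT}. They lead to a uniform error of at most $n^{-1/3+o(1)}$. With any moment of order greater than two, Aggarwal \cite{A} obtained a local law on compact subsets of $(-2,2)$. For tail indices between two and four, the global fluctuations were found in \cite{BM}. We know of no result below four moments that gives the size of the error on the closed interval $[-2,2]$. Does uniform consistency need any moment beyond what the semicircle law needs, and how much accuracy is lost when moments are missing?

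We show that no further moment of $X$ is needed, and we find the worst possible loss. It is caused by entries of $\bbW_n$ whose modulus is close to one, and no choice of kernel or bandwidth removes it.

\section{Methodology and Main Results}

A kernel is a probability density $K$ on $\mathbb R$. The estimator of \cite{Z} and its error are
$$
f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-\mu_i}h\Big),\qquad
\|f_n-f\|=\sup_{|x|\le2}|f_n(x)-f(x)|.
$$
We measure the best possible performance by
$$\Delta_n=\inf_{K}\inf_{h>0}\|f_n-f\|.$$
The infimum is taken after the matrix has been observed. Hence a lower bound for $\Delta_n$ applies to every data-driven choice of $K$ and $h$. (Our bounds hold on events that do not depend on $K$ or $h$, so measurability plays no role.) We write $\Delta_n^C$ for the infimum over $h$ alone when $K$ is the Cauchy kernel $\pi^{-1}(1+x^2)^{-1}$. In that case $f_n(x)=\pi^{-1}\Im m(x+ih)$, where $m(z)=n^{-1}\tr(\bbW_n-z)^{-1}$.

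The tails enter through a Lyapunov-type ratio. With $w=X/b_n$, put
$$
L_n=\begin{cases}nE\min(w^4,w^2)&\text{if }EX^2<\infty,\\ nE\min(w^4,|w|)&\text{if }EX^2=\infty.\end{cases}
$$
Then $L_n\to0$. In the first case this is dominated convergence. In the second it follows from slow variation and the standard relations
\begin{equation}\label{dan}
nl(b_n)=b_n^2\ \text{ for large }n,\qquad E|X|I(|X|>x)=o(l(x)/x).
\end{equation}
Call a sequence $\ep_n\to0$ \emph{admissible} if, for large $n$, we have $\ep_n\ge L_n$ and
$$
\begin{cases}\ep_n\ge n^{-1+\gamma_0}\ \text{ for some fixed }\gamma_0>0&\text{if }EX^2<\infty,\\
\ep_n=n^{-o(1)}&\text{if }EX^2=\infty.\end{cases}
$$
For instance, $\max(L_n,1/\log n)$ is always admissible. Finally, let
$$c_*=\frac{\sqrt3}{2^{4/3}\pi}.$$

\begin{theorem}\label{t1}
Let $\bbW_n$ be as in \eqref{wigner} and let $\ep_n$ be admissible. Take the Cauchy kernel and $h=\tau_n\ep_n^{2/3}$, where $\tau_n\to0$ sufficiently slowly. Then
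$$\|f_n-f\|\le(c_*+o_P(1))\,\ep_n^{1/3}.$$
\end{theorem}

In particular, this estimator is uniformly consistent for every $X$ considered here. The next theorem shows that the constant is sharp for the Cauchy kernel, and that in the worst case other kernels gain at most a factor of two.

\begin{theorem}\label{t2}
In each of the following cases we have, along $n=n_k$,
\begin{equation}\label{sharp}
\Delta_n\ge\big(\tfrac12c_*-o_P(1)\big)L_n^{1/3},\qquad \Delta_n^C=(c_*+o_P(1))L_n^{1/3}.
\end{equation}

{\rm(a)} Given $\ep_n\to0$ with $\ep_n\ge n^{-1+\gamma_0}$ for some $\gamma_0>0$, there are a symmetric $X$ with variance one and a sequence $n_k\to\infty$ along which $L_n\sim\ep_n$ and \eqref{sharp} holds.

{\rm(b)} Let $a_1\ge2$ and $2\le a_{k+1}/a_k\to\infty$. Let $X$ take each of the values $\pm a_k$ with probability $a_k^{-2}/2$, and the value $0$ otherwise. Then $l$ varies slowly and $EX^2=\infty$. Along $n_k=\lfloor a_k^2/k\rfloor$ we have $L_n\sim1/k$ and \eqref{sharp}.
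\end{theorem}

\begin{corollary}\label{c1}
Let $2\le p<4$. If $E|X|^p<\infty$, then $\Delta_n^C=o_P(n^{-(p-2)/6})$. Conversely, for every positive sequence $d_n=o(n^{-(p-2)/6})$ there is a symmetric $X$ with $E|X|^p<\infty$ such that $\Delta_n/d_n\to\infty$ in probability along a subsequence.
\end{corollary}

The laws in Theorem \ref{t2} have widely spaced atoms. For smooth tails with infinite variance, the cube root becomes a square root, and we find the exact optimum over all kernels.

\begin{theorem}\label{t3}
Suppose that $EX^2=\infty$ and that $T(x)=P(|X|>x)$ varies regularly with index $-2$. Suppose also that, for large $x$, $T$ is twice continuously differentiable and $x|T'(x)|+x^2|T''(x)|\le CT(x)$. Put $q_n=nT(b_n)$. Then both $\Delta_n/\sqrt{q_n}$ and $\Delta_n^C/\sqrt{q_n}$ tend to $(2\pi)^{-1/2}$ in probability.
\end{theorem}

With four moments, Theorem \ref{t1} gives the known rate $n^{-1/3+o(1)}$. By Corollary \ref{c1}, no moment of lower order guarantees this rate. Moments of higher order do not improve it for a fixed smooth kernel.

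\begin{theorem}\label{t4}
Suppose that $EX^4<\infty$. Fix a continuously differentiable kernel with $|K'(x)|\le C(1+x^2)^{-1}$. Then, for every $\theta>0$,
$$P\Big(\inf_{h>0}\|f_n-f\|\ge n^{-1/3-\theta}\Big)\to1 .$$
\end{theorem}

All four theorems will be deduced from a description of $m$ up to the edges. Let $g(z)$ be the Stieltjes transform of $f$. For $z=x+i\eta$ in $\cD=\{|x|\le2,\ 0<\eta\le1\}$, write
$$V=(2-|x|+\eta)^{1/2},\qquad \lambda=(n\eta)^{-1}.$$

\begin{theorem}\label{t5}
Let $\ep=\ep_n$ be admissible and fix $\gamma\in(0,1)$. There are constants $A\ge1$ and $c_0\in(0,1)$ for which the following hold.

{\rm(i)} If $EX^2<\infty$, put $r=A\ep V^{-2}+n^\gamma\lambda$ and $\cD_n=\{z\in\cD:r\le c_0V\}$. If $EX^2=\infty$, put $r=A\ep V^{-2}$ and $\cD_n=\{z\in\cD:r\le c_0V,\ \eta\ge\ep^2\}$. With probability tending to one,
$$|m(z)-g(z)|\le3r\quad\text{and}\quad\Im m(z)\asymp V\qquad\text{for all }z\in\cD_n.$$

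{\rm(ii)} Put $\delta=\ep^{1/3}$. Suppose that the measures $\sigma_n(\cdot)=(2\ep)^{-1}nP\big((|w|-1)/\delta\in\cdot\,\big)$ converge vaguely to $\sigma$. Then
$$s_n(u)=\delta^{-1}\big(m(2+\delta^2u)+1\big)$$
converges in probability, locally uniformly in the upper half plane $\Cp$, to the unique solution $s=s(u)\in\Cp$ of
\begin{equation}\label{edge}
s^2=u+\int\frac{\sigma(dt)}{t-s}.
\end{equation}

{\rm(iii)} Under the assumptions of Theorem \ref{t3}, $\ep=L_n\asymp q_n$ is admissible, and {\rm(i)} holds with $r=A\ep/V$. If $s_n$ is defined with $\delta=\sqrt{q_n}$, it converges in the same sense to $s(u)=\sqrt{u+i\pi}$.
\end{theorem}

Part (iii) says that near the edge the spectrum looks like the semicircle law already smoothed by a Cauchy kernel of bandwidth $\pi q_n$.

Several ideas below come from earlier work. Biroli, Bouchaud and Potters \cite{BBP} observed that an entry produces an outlying eigenvalue once its modulus exceeds one; see \cite{P,D} for rigorous results of this kind. Equation \eqref{edge} describes the joint effect of many entries at this threshold. It is an edge version of the equation for free convolution with the semicircle law, and our use of its imaginary part follows Biane \cite{B}. Testing the self-consistent equation against functions of $m$ is borrowed from recursive moment estimates such as those of \cite{LS}. There one expands in each entry, whereas we must integrate the large entries exactly. Lower bounds on the imaginary part of a Schur complement were used in \cite{ESY}, and concentration of the diagonal of the resolvent in \cite{BG}.

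\section{Examples}

We compare three kinds of population. The rates below are consequences of the theorems; no simulation is involved.

The simulations in \cite{Z} use centered exponential and Poisson entries with the Gaussian kernel. By Theorem \ref{t4}, no bandwidth brings the error below $n^{-1/3-\theta}$. By Theorem \ref{t1}, the Cauchy kernel brings it below $n^{-1/3+\theta}$.

Next let $X$ have Student's distribution with two degrees of freedom. Here $T(x)=1-x(2+x^2)^{-1/2}\sim x^{-2}$, so $b_n^2\sim n\log n$ and $q_n\sim1/\log n$. Theorem \ref{t3} gives
$$\Delta_n=\frac{1+o_P(1)}{\sqrt{2\pi\log n}}.$$

Finally take $a_k=(k+1)!$ in Theorem \ref{t2}(b). Then $P(|X|>x)\le2x^{-2}$, so the tail is of no larger order than Student's. Nevertheless, $\log n_k\sim2k\log k$, and along $n_k$ the least error has the larger order
$$\Big(\frac{\log\log n}{\log n}\Big)^{1/3}.$$

\section{Proof of Theorems}

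We first derive Theorems \ref{t1}--\ref{t4} from Theorem \ref{t5}. The letters $c,C$ denote positive constants, and ``with high probability'' means with probability tending to one. All arguments remain valid along subsequences. Statements at the edge $2$ transfer to $-2$ on replacing $\bbW_n$ by $-\bbW_n$. From $g(z)=(-z+\sqrt{z^2-4})/2$ we have, on $\cD$,
\begin{equation}\label{g}
|g|\le1,\qquad \Im g\asymp|g-1/g|\asymp V,\qquad|\pi^{-1}\Im g(z)-f(x)|\le C\sqrt\eta .
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{t1}}.
Since $\ep\ge L_n$, we have $\sigma_n([-M,M])\le\frac12(1-M\delta)^{-4}$ for fixed $M$ and large $n$. Passing to subsequences, we may therefore assume that $\sigma_n\to\sigma$ vaguely, with $\sigma(\mathbb R)\le1/2$. The imaginary part of \eqref{edge} gives
\begin{equation}\label{biane}
2\Re s>\int\frac{\sigma(dt)}{|t-s|^2}.
\end{equation}
Thus $s$ and $\sqrt u$ both lie in the first quadrant, and $|s-\sqrt u|\le|s+\sqrt u|$. By the Cauchy--Schwarz inequality,
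$$|s-\sqrt u|^4\le|s^2-u|^2\le\frac12\int\frac{\sigma(dt)}{|t-s|^2}\le\Re s .$$
Let $u=t+i\tau$ with $t\le0$ and $0<\tau<1$. Then $|\sqrt u-i\sqrt{|t|}|\le\sqrt\tau$. With $d=|\Re s-\Re\sqrt u|$ we obtain
$$(\Im s-\Im\sqrt u)^2\le\sqrt d-d^2+\tau^{1/4}.$$
The maximum of $\sqrt d-d^2$ is $3\cdot2^{-8/3}=(\pi c_*)^2$. Hence
\begin{equation}\label{profile}
\big|\Im s(t+i\tau)-\sqrt{|t|}\big|\le\pi c_*+2\tau^{1/8}.
\end{equation}

Take $h=\tau\delta^2$ with $\tau$ fixed, and let $M$ be large. Note that $\delta^{-1}f(2+\delta^2t)\to\pi^{-1}\sqrt{|t|}$ uniformly on $[-M,0]$. By Theorem \ref{t5}(ii) and \eqref{profile},
$$\sup_{2-M\delta^2\le|x|\le2}|f_n(x)-f(x)|\le(c_*+\tau^{1/8}+o_P(1))\delta .$$
Choose $\gamma<\gamma_0$ if the variance is finite, so that $n^\gamma/(nh)=o(\delta)$. For $|x|\le2-M\delta^2$, the point $x+ih$ belongs to $\cD_n$. By Theorem \ref{t5}(i) and \eqref{g}, the error at all such $x$ is at most $(3A/M+C\sqrt\tau+o(1))\delta$ with high probability. Letting $M\to\infty$, we get
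$$\|f_n-f\|\le(c_*+C\tau^{1/8}+o_P(1))\delta$$
for each fixed $\tau$. A diagonal argument allows $\tau=\tau_n$ to tend to zero slowly. \qed

\medskip
The lower bounds use two lemmas.

\begin{lemma}\label{count}
There is a constant $N\ge1$ such that, on the event in Theorem \ref{t5}{\rm(i)} or {\rm(iii)},
$$\nu_n([x-N\eta,x+N\eta])\ge c\eta\sqrt{2-|x|}$$
whenever $x+i\eta\in\cD_n$ and $N\eta\le\min(1,2-|x|)$.
\end{lemma}

\begin{proof}
Splitting the integral that defines $\Im m$ gives
$$\Im m(x+i\eta)\le\eta^{-1}\nu_n([x-N\eta,x+N\eta])+2N^{-1}\Im m(x+iN\eta).$$
Both points lie in $\cD_n$. Both imaginary parts are comparable to $\sqrt{2-|x|}$, with constants independent of $N$. Take $N$ large.
\end{proof}

\begin{lemma}\label{lower}
In the setting of Theorem \ref{t5}{\rm(ii)} or {\rm(iii)}, suppose that $s$ extends continuously to $\mathbb R$. Put $\rho(t)=\pi^{-1}\Im s(t)$ and $\bar\rho(t)=(\rho(t)+\rho(-t))/2$. Then for each $M>0$, uniformly in $K$ and $h$,
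$$\delta^{-1}\|f_n-f\|\ge\int\min\{M,\bar\rho(hy/\delta^2)\}K(y)\,dy-o_P(1).$$
\end{lemma}

\begin{proof}
We may assume that $\|f_n-f\|\le M\delta$. Then $f_n$ has mass at most $4M\delta$ outside $[-2,2]$. By the semicircle law, with high probability every translate of $\nu_n$ by more than $1$ has mass at least $c$ outside $[-2,2]$. Therefore
\begin{equation}\label{tight}
\int_{|hy|>1}K(y)\,dy\le CM\delta .
\end{equation}

Fix $\theta\in(0,1)$ and let $I=[2-\theta\delta^2,2]$. On $I\cup(-I)$ we have $f\le\delta\sqrt\theta$. The average of $f_n$ over this set is $\delta\int\psi_n(hy/\delta^2)K(y)\,dy$, where
$$\psi_n(t)=\frac{\nu_n(I-\delta^2t)+\nu_n(-I-\delta^2t)}{2\theta\delta^3}.$$
If $M'\le|t|\le\delta^{-2}$, one of these two intervals lies in $[-2,2]$ at distance at least $M'\delta^2$ from the edges. For large $M'$, Lemma \ref{count} with $\eta=\theta\delta^2/(2N)$ shows that $\psi_n(t)\ge c\sqrt{M'}\ge M$ for all such $t$, with high probability. Here $M'$ does not depend on $\theta$.

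The function $\Im s_n$ is $\pi$ times the Poisson integral of the measure $\delta^{-3}\nu_n(2+\delta^2\,\cdot\,)$. This measure therefore converges vaguely, in probability, to $\rho(t)dt$. The same holds at the other edge. As the limit has no atoms, uniformly for $|t|\le M'$,
$$\psi_n(t)=\frac1{2\theta}\int_{-\theta}^0\big(\rho(v-t)+\rho(v+t)\big)dv+o_P(1).$$
Combine these bounds with \eqref{tight} and let $\theta\to0$.
\end{proof}

\medskip\noindent
{\bf Proof of Theorem \ref{t2}}.

\smallskip
{\bf Step 1. Construction of the laws.}
We show that in both cases $\ep=L_n$ is admissible along $n_k$, and that $\sigma_n$ tends to the measure with a single atom of mass $1/2$ at $0$.

For (a), choose $n_k$ growing so fast that $\sum_k\ep_{n_k}<1$ and
$$\sum_{j>k}\ep_{n_j}=o(\ep_{n_k}),\qquad1+\sum_{j<k}n_j\ep_{n_j}=o(n_k\ep_{n_k}).$$
Let $X$ be symmetric with $P(|X|=\sqrt{n_k})=\ep_{n_k}/n_k$. Put the remaining mass at $\pm a$, where $a\in(0,1]$ is chosen so that $EX^2=1$. For $n=n_k$ we have $nP(|w|=1)=\ep_n$, and the other atoms contribute $o(\ep_n)$ to $L_n$. This proves the claim in case (a).

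For (b), we have $l(x)=j$ on $[a_j,a_{j+1})$, so $l$ is unbounded and slowly varying. Let $n=n_k$ with $k$ large. If $x\in[a_j,a_{j+1})$ and $j\le k-2$, then
$$x^2/l(x)<a_{j+1}^2/j\le a_{k-1}^2/(k-2)\le n.$$
It follows that $b_n^2=n(k-1)$, and so $a_k/b_n=1+O(1/k)$. Also $nP(|X|=a_k)\sim1/k$. The other atoms contribute
$$O\big(k^{-1}(a_{k-1}^2/a_k^2+a_k/a_{k+1})\big)=o(1/k)$$
to $L_n$. Thus $L_n\sim1/k=n^{-o(1)}$ and $a_k/b_n-1=o(\delta)$, which proves the claim.

\smallskip
{\bf Step 2. The limiting profile.}
Equation \eqref{edge} now reads $u=s^2+1/(2s)$. Being a branch of the roots of a monic cubic, $s$ extends continuously to $\mathbb R$, and $|s|\le C(1+|u|^{1/2})$. Write $s=v+iy$, where $v>0$ by \eqref{biane}. If $\Re u\le0$, the real and imaginary parts of the equation give
$$y^4\ge v^4+v/2,\qquad y^2>1/(4v)-v^2 .$$
The first bound increases with $v$ and the second decreases. At $v=2^{-4/3}$ both equal the corresponding power of $\pi c_*$. Hence
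\begin{equation}\label{quad}
\Im s(u)\ge\pi c_*\qquad\text{whenever }\Re u\le0 .
\end{equation}
In particular $\bar\rho\ge c_*/2$ on $\mathbb R$. Lemma \ref{lower} gives the bound for $\Delta_n$.

\smallskip
{\bf Step 3. The Cauchy kernel.}
Let $K$ be the Cauchy kernel and $\tau=h/\delta^2$. By the Poisson formula and \eqref{quad},
$$\int\bar\rho(\tau y)K(y)\,dy=\pi^{-1}\Im s(i\tau)\ge c_* .$$
Since $\bar\rho(t)\le C(1+|t|^{1/2})$, truncating $\bar\rho$ at $M$ changes this integral by an amount that tends to zero as $M\to\infty$, uniformly for bounded $\tau$. By \eqref{profile}, there is $\tau_0$ with $\bar\rho(t)\ge2c_*$ for $|t|\ge\tau_0$. For $\tau\ge\tau_0$ and $M\ge2c_*$, the truncated integral is at least $2c_*\int_{|y|\ge1}K=c_*$. Lemma \ref{lower} now gives $\Delta_n^C\ge(c_*-o_P(1))\delta$. The reverse inequality is Theorem \ref{t1}. \qed

\medskip\noindent
{\bf Proof of Corollary \ref{c1}}.
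Fix $0<\gamma_0<2-p/2$. Since $\min(w^4,w^2)\le|w|^p$, dominated convergence gives $L_n=o(n^{1-p/2})$. Apply Theorem \ref{t1} with $\ep_n=\max(L_n,n^{-1+\gamma_0})$.

For the converse, choose $\ep_n=o(n^{1-p/2})$ with $\ep_n\ge n^{-1+\gamma_0}$ and $\ep_n/d_n^3\to\infty$. In Step 1 above we may also require $\sum_k\ep_{n_k}n_k^{p/2-1}<\infty$. This says that $E|X|^p<\infty$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{t3}}.
We use Theorem \ref{t5}(iii), with $\delta=\sqrt{q_n}$. For $s(u)=\sqrt{u+i\pi}$,
$$\bar\rho(t)=\frac1{2\pi}\big(\sqrt{t^2+\pi^2}+\pi\big)^{1/2}\ge(2\pi)^{-1/2}.$$
The lower bound follows from Lemma \ref{lower}.

For the upper bound, take the Cauchy kernel and $h=\tau\delta^2$. For $t\le0$,
$$0\le\Im s(t+i\tau)-\sqrt{|t|}\le\sqrt{(\pi+\tau)/2}.$$
So the error within distance $M\delta^2$ of the edges is at most $(\pi^{-1}\sqrt{(\pi+\tau)/2}+o_P(1))\delta$. On the rest of $[-2,2]$ it is at most $C(M^{-1/2}+\sqrt\tau)\delta$ with high probability, because $r=A\ep/V$. Let $M\to\infty$ and $\tau\to0$. \qed

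\medskip\noindent
{\bf Proof of Theorem \ref{t4}}.
Here $L_n=O(1/n)$. Fix a small $\gamma>0$ and work on the event in Theorem \ref{t5}(i) with $\ep=n^{-1+\gamma}$. Put $\eta=n^{-2/3+\gamma}$ and $h_0=n^{-2/3-\gamma}$. Then $x+i\eta\in\cD_n$ for all $|x|\le2$.

Suppose that $h\le h_0$. By Lemma \ref{count} there is an eigenvalue $\mu\in[2-3N\eta,2-N\eta]$. Fix $y$ with $K(y)>0$. For large $n$ the point $\mu+hy$ lies in $[2-4N\eta,2]$. At this point $f_n\ge K(y)n^{-1/3+\gamma}$, while $f\le Cn^{-1/3+\gamma/2}$.

Suppose that $h\ge h_0$. For $x\in[2-\eta,2]$ and large $n$,
$$|f_n'(x)|\le C\int\frac{\nu_n(dt)}{h^2+(x-t)^2}\le C\Big(\frac\eta{h_0}\Big)^2\frac{\Im m(x+i\eta)}\eta\le n^{1/3+4\gamma}=:\Lambda .$$
Let $t=(8\Lambda)^{-2}\le\eta$. Since $f(2-t)-f(2)\ge\sqrt t/4$, we get
$$2\|f_n-f\|\ge\sqrt t/4-\Lambda t=(64\Lambda)^{-1}.$$
Taking $4\gamma<\theta$ completes the proof. \qed

\medskip\noindent
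{\bf Proof of Theorem \ref{t5}}.
Steps 1 and 2 apply to all laws. Steps 3--5 treat finite variance, and Steps 6 and 7 infinite variance.

Let $\Pi(y)=1+zy+y^2=(y-g)(y-1/g)$. By \eqref{g}, we can fix an absolute constant $c_0\le1/10$ such that, for $z\in\cD$,
\begin{equation}\label{stab}
|y-g|\le10c_0V\quad\Longrightarrow\quad\Im y\asymp V,\quad|\Pi(y)|\asymp V|y-g| .
\end{equation}
In particular, the second assertion of (i) follows from the first. The set $\cD_n$ is stable under increasing $\eta$ up to $1$, and for large $n$ it contains the top side of $\cD$. Hence it is connected.

\smallskip
{\bf Step 1. Removing one entry.}
Let $G=(\bbW_n-z)^{-1}$. Let $G^{(1)}$ and $G^{(12)}$ be the resolvents after deleting the indicated rows and columns. Deleting one row and column, or adding a symmetric matrix of rank one, changes the trace of a resolvent by at most $1/\eta$. We also use Ward's identity $\|Ge_i\|^2=\Im G_{ii}/\eta$, and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Since $1+zm=n^{-1}\tr\bbW_nG$, exchangeability gives, for bounded $\varphi$,
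\begin{equation}\label{start}
E(1+zm)\varphi(m)=(n-1)EW_{12}G_{12}\varphi(m)+EW_{11}G_{11}\varphi(m).
\end{equation}

From now on $w=W_{12}$, and $E'$ and $P'$ refer to $w$ alone. Let $R$ be the resolvent with $W_{12}=W_{21}$ replaced by zero. Put
$$m_0=n^{-1}\tr R,\qquad\alpha=R_{11},\quad\beta=R_{22},\quad\kappa=R_{12}.$$
Then $|m-m_0|\le2\lambda$. Denote the upper left $2\times2$ blocks by $[G]$ and $[R]$, and let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Schur's formula gives $[G]^{-1}=[R]^{-1}+wJ$. With $D=(1+w\kappa)^2-w^2\alpha\beta$, this means
\begin{equation}\label{exact}
G_{11}=\frac\alpha D,\qquad G_{22}=\frac\beta D,\qquad G_{12}=\frac{\kappa+w(\kappa^2-\alpha\beta)}D .
\end{equation}

Let $\bx_i=(W_{ij})_{j\ge3}$ for $i=1,2$, and $B=(G^{(1)}_{jk})_{j,k\ge3}$. Then $B$ is independent of $\bx_1$, and
\begin{equation}\label{schur}
1/\alpha=W_{11}-z-\bx_1^TB\bx_1,\qquad|n^{-1}\tr B-m|\le2\lambda .
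\end{equation}
For $\ell\ge1$, the variable $\hat w=wI(|w|\le\ell)$ satisfies
$$nP(w\ne\hat w)\le\ep/\ell,\qquad n|E\hat w|\le\ep,\qquad nE\hat w^2\le2\ell.$$
Truncate the coordinates of $\bx_1$ in this way, and split each into its mean and its centered part. This gives
\begin{equation}\label{off}
P\Big(\Big|\sum_{j\ne k}W_{1j}W_{1k}B_{jk}\Big|>t\ \Big|\ B\Big)\le\frac\ep\ell+\frac{C\ell^2\|B\|_2^2}{n^2t^2}.
\end{equation}
For $\ell=1$ we also have $|nE\hat w^2-1|\le\ep$ and $nE\hat w^4\le\ep$. Chebyshev's inequality for the diagonal part then yields
\begin{equation}\label{form}
P\big(|\bx_1^TB\bx_1-n^{-1}\tr B|>t\mid B\big)\le2\ep+\frac C{t^2}\Big(\frac\ep n\sum_j|B_{jj}|^2+\frac{\|B\|_2^2}{n^2}\Big).
\end{equation}

\smallskip
{\bf Step 2. Two reductions at the edge.}
First, \eqref{edge} has at most one solution in $\Cp$. Two distinct solutions would satisfy $s+s'=\int(t-s)^{-1}(t-s')^{-1}\sigma(dt)$. By \eqref{biane}, the right side has modulus less than $\Re s+\Re s'$, which is impossible.

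Put $H_u(s)=s^2-u-\int(t-s)^{-1}\sigma(dt)$ in case (ii), and $H_u(s)=s^2-u-i\pi$ in case (iii). Let $U$ be the unit disc centered at $(-1+i)M$, for a large constant $M$. Then $2+\delta^2u\in\cD_n$ for $u\in U$ and large $n$; here we take $\gamma<\gamma_0$ if the variance is finite. Once the bound on $|m-g|$ is known, $s_n(u)$ stays in a fixed compact subset of $\Cp$ with high probability. It then suffices to prove that
\begin{equation}\label{goal}
H_u(s_n(u))\to0\quad\text{in probability, for each }u\in U.
\end{equation}
Indeed, along a subsequence both facts hold almost surely on a countable dense subset of $U$. The maps $s_n:\Cp\to\Cp$ form a normal family. By the identity theorem, each limit solves $H_u(s)=0$ throughout $\Cp$, and uniqueness identifies it.

Second, consider case (ii). Suppose that deterministic numbers satisfy
\begin{equation}\label{typical}
\alpha=-1+\delta s+o(\delta),\qquad\beta=-1+\delta s+o(\delta),\qquad\kappa=o(\delta),
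\end{equation}
where $s$ may vary in a compact subset of $\Cp$. Define $G_{12}$ by \eqref{exact}. We claim that, for $t_0$ in a compact subset of $(0,1/2]$,
\begin{equation}\label{res}
\delta^{-2}nE'\big[wG_{12};|w|>t_0\big]=\int\frac{\sigma(dt)}{t-s}+o(1).
\end{equation}
Write $|w|=1+\delta t$. For $|t|\le M'$ we have $D=2\delta(s-t)+o(\delta)$, so
$$wG_{12}=\frac{1+o(1)}{2\delta(t-s)}.$$
This range contributes $\int_{-M'}^{M'}(t-s)^{-1}\sigma_n(dt)+o(1)$. For all $w$ we have $|D-(1-w^2)|\le C\delta(|w|+w^2)$. So if $|t|>M'$, with $M'$ and then $n$ large,
$$|wG_{12}|\le\frac{C|w|}{\big||w|-1\big|}\le\frac C{M'\delta}.$$
As $nP(|w|>t_0)\le C\delta^3$, this range contributes $O(1/M')$. Letting $M'\to\infty$ proves \eqref{res}.

\smallskip
{\bf Step 3. Finite variance: a small ball estimate.}
In Steps 3--5 we assume that $EX^2<\infty$ and $z\in\cD_n$. Then
\begin{equation}\label{sizes}
\lambda\le n^{-\gamma}V,\qquad\ep\le V^3,\qquad(nV)^{-1}\le\lambda V,\qquad V\ge n^{-1/3}.
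\end{equation}
The last two relations use $\eta\le V^2$. By Schur's formula, the real matrix
$$Q=-\Im[G]^{-1}=-\Im[R]^{-1}=\eta I+\big(\bx_i^T(\Im G^{(12)})\bx_j\big)_{i,j=1,2}$$
does not depend on $W_{11}$, $W_{12}$ or $W_{22}$. We claim that
\begin{equation}\label{ball}
P\big(|m-g|\le8c_0V,\ Q\not\ge cVI\big)\le Ce^{-cn^\gamma}.
\end{equation}

We use the following result \cite[Corollary 2.4]{RV}. If a vector $\xi$ has independent centered coordinates of variance one, bounded by a constant, then for every matrix $\Gamma$ and vector $y$,
$$P\big(\|\Gamma\xi-y\|<\tfrac12\|\Gamma\|_2\big)\le2\exp(-c\|\Gamma\|_2^2/\|\Gamma\|^2).$$
Now let $\Gamma\ge0$, and choose $M$ such that $X$ is nondegenerate given $|X|\le M$. By Chernoff's inequality, $\sum_j\Gamma_{jj}I(|X_{1j}|\le M)\ge c\tr\Gamma$ except with probability $\exp(-c\tr\Gamma/\|\Gamma\|)$. Condition on the set of $j$ with $|X_{1j}|\le M$ and on the remaining coordinates. Applying the quoted bound to the corresponding columns of $\Gamma^{1/2}$, we obtain
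\begin{equation}\label{ball1}
P\big(\bx_1^T\Gamma\bx_1<cn^{-1}\tr\Gamma\big)\le3\exp(-c\tr\Gamma/\|\Gamma\|).
\end{equation}

The matrix $Q-\eta I$ is the Gram matrix of the vectors $v_i=(\Im G^{(12)})^{1/2}\bx_i$. The squared distance from $v_1$ to the span of $v_2$ equals $\bx_1^T\Gamma\bx_1$. Here $\Gamma\ge0$ is independent of $\bx_1$, $\|\Gamma\|\le1/\eta$, and $\tr\Gamma\ge n(\Im m-3\lambda)$. On the event in \eqref{ball}, $\tr\Gamma\ge cnV$. By \eqref{ball1}, this squared distance is at least $cV$, except with probability $3e^{-cV/\lambda}$. The same holds with the indices exchanged. The least eigenvalue of the Gram matrix is at least half the smaller squared distance. This proves \eqref{ball}.

If $Q\ge cVI$, the identity $\Im[R]=[R]Q[R]^*$ gives
\begin{equation}\label{block}
\|[R]\|\le C/V,\qquad|R_{ii}|^2+|R_{12}|^2\le C\,\Im R_{ii}/V\quad(i=1,2).
\end{equation}
The same bounds hold for $G$, for all values of $W_{11}$, $W_{12}$ and $W_{22}$.

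\smallskip
{\bf Step 4. Finite variance: an approximate equation.}
Let $\varphi:\mathbb C\to\mathbb C$ satisfy $|\varphi|\le1$ and have Lipschitz constant $\Lambda\le1/\lambda$. Let $S\subset\{|y-g|\le6c_0V\}$ be a closed set containing the $4\lambda$-neighborhood of $\operatorname{supp}\varphi$, and put $p_S=P(m\in S)$. Define
$$\Omega=\{\operatorname{dist}(m_0,\operatorname{supp}\varphi)\le2\lambda\}\cap\{Q\ge cVI\}.$$
Both events are independent of $w$. Outside the first, $\varphi(m)=\varphi(m_0)=0$; on it, $m\in S$. By \eqref{ball}, restricting the expectations below to $\Omega$ costs $O(e^{-cn^\gamma})$. Put
$$y_i=\Im R_{ii}/V,\qquad Y=1+(y_1y_2)^{1/4},\qquad Z=|\kappa|^2+\eta^2|(R^2)_{12}|^2 .$$
On $\Omega$, \eqref{block} gives $|R_{ii}|\le C\sqrt{y_i}\le C/V$, and Ward's identity gives $\eta|(R^2)_{ii}|\le Vy_i$. Consequently
\begin{equation}\label{Y}
|\kappa|^2+|\alpha\beta|+\eta|\alpha(R^2)_{22}|+\eta|\beta(R^2)_{11}|\le CY^2,\qquad Y\le C/V .
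\end{equation}
Call $w$ \emph{small} if $|w|Y\le c_1$, and \emph{large} otherwise. The constant $c_1\le1/2$ is chosen so that $|D-1|\le1/2$ for small $w$ on $\Omega$. Define
$$\Xi=nE'[wG_{12};w\text{ large}],\qquad\mathcal E=(\lambda V+\lambda\Lambda\ep/V)p_S+e^{-cn^\gamma}.$$
We shall prove that
\begin{align}
\big|E\,\Pi(m)\varphi(m)-E[\Xi\varphi(m_0);\Omega]\big|&\le C\ep E|\varphi(m)|+C\mathcal E,\label{key1}\\
\big|E\,\Pi(m)\varphi(m)\big|&\le C_1\ep V^{-1}E|\varphi(m)|+C\mathcal E,\label{key2}
\end{align}
with constants independent of $\varphi$ and $A$.

\emph{Averages of $Y$ and $Z$.} The resolvent identity gives
\begin{equation}\label{col}
Ge_1=(1-wG_{12})Re_1-wG_{11}Re_2,
\end{equation}
and likewise with the indices exchanged. On $\Omega\cap\{|w|\le2n^{-1/2}\}$ we have $|w|/V=o(1)$. So $w$ is small, and $\|wG_{11}Re_2\|\le C|w|\sqrt{y_2}\,\|Re_1\|=o(\|Re_1\|)$. By \eqref{exact}, \eqref{Y}, \eqref{col} and Ward's identity, on this event
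$$\Im R_{ii}\le2\Im G_{ii},\qquad Z\le C\big(|G_{12}|^2+\eta^2|(G^2)_{12}|^2+Y^4/n\big).$$
The event $|w|\le2n^{-1/2}$ has probability at least $3/4$ and is independent of $R$. We may therefore insert it into the expectation of any nonnegative function of $R$, at the cost of a factor $4/3$. We then use exchangeability to average over pairs of indices, together with
$$\sum_{i,j}\Im G_{ii}\,\Im G_{jj}=n^2(\Im m)^2,\qquad\eta^2\|G^2\|_2^2\le\|G\|_2^2=n^2\lambda\,\Im m.$$
The result is
\begin{equation}\label{avg}
\begin{gathered}
E[Y^4;\Omega]\le Cp_S,\qquad E[Z;\Omega]\le C\lambda Vp_S,\\
E[Y^4|\varphi(m_0)|;\Omega]\le CE|\varphi(m)|+C\lambda\Lambda p_S.
\end{gathered}
\end{equation}

\emph{Integration over $w$.} We work on $\Omega$. Since $Y\ge1$ and $L_n\le\ep$,
\begin{equation}\label{mom}
nE'[w^4Y^4;\text{small}]+nE'[1+|w|Y+w^2Y^2;\text{large}]\le C\ep Y^4 .
\end{equation}
By \eqref{block}, it follows that
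\begin{equation}\label{Xi}
|\Xi|\le nE'[|wG_{12}|;\text{large}]\le C\ep Y^3/V .
\end{equation}
Put $\zeta=|w|\sqrt Z+w^2Y^2$. For small $w$, \eqref{exact} gives
$$wG_{12}=w\kappa-w^2\alpha\beta+O(\zeta^2),\qquad|wG_{12}|+|D-1|\le C\zeta .$$
Moreover, $n(m-m_0)=-w\{(Ge_1)^TRe_2+(Ge_2)^TRe_1\}$. So \eqref{Y} and \eqref{col} give $|m-m_0|\le C\lambda\zeta$ for small $w$. We have $E'w=0$, $nE'w^2=1$ and $nE'[\zeta^2;\text{small}]\le C(Z+\ep Y^4)$. Using \eqref{mom} and \eqref{Xi} for large $w$, we obtain
\begin{align*}
|nE'wG_{12}+\alpha\beta-\Xi|&\le C(Z+\ep Y^4),\\
nE'\big|wG_{12}(\varphi(m)-\varphi(m_0))\big|&\le C\lambda\Lambda(Z+\ep Y^4/V),\\
E'\big|G_{11}G_{22}\varphi(m)-\alpha\beta\varphi(m_0)\big|&\le CY^2E'\zeta+CV^{-2}P'(\text{large})\\
&\le C(Z+Y^4/n).
\end{align*}
By exchangeability and $\sum_i|G_{ii}|^2\le\|G\|_2^2$,
$$EG_{11}G_{22}\varphi(m)=Em^2\varphi(m)+O(\lambda Vp_S).$$
Combining these four estimates with \eqref{avg} gives
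$$nEwG_{12}\varphi(m)=-Em^2\varphi(m)+E[\Xi\varphi(m_0);\Omega]+O(\ep E|\varphi(m)|+\mathcal E).$$
The right side is $O(p_S+\mathcal E)$, so replacing $n$ by $n-1$ on the left costs $O(\mathcal E)$.

\emph{The diagonal term.} Let $\tilde G$ and $\tilde m$ correspond to $W_{11}=0$. Define $\tilde\Omega$ like $\Omega$, with $\tilde m$ in place of $m_0$. The resolvent identity and Ward's identity give
$$G_{11}-\tilde G_{11}=-W_{11}G_{11}\tilde G_{11},\qquad|m-\tilde m|\le\lambda|W_{11}|(\Im G_{11}\Im\tilde G_{11})^{1/2}.$$
Hence, on $\tilde\Omega$, by \eqref{block},
$$|G_{11}\varphi(m)-\tilde G_{11}\varphi(\tilde m)|\le C|W_{11}||\tilde G_{11}|/V .$$
If also $|W_{11}|\le Cn^{-1/2}$, then $|\tilde G_{11}|\le2|G_{11}|\le C(1+\Im G_{11}/V)$. The argument for \eqref{avg} therefore gives $E[|\tilde G_{11}|;\tilde\Omega]\le Cp_S$. Since $EW_{11}=0$ and $EW_{11}^2\le C/n$,
$$|EW_{11}G_{11}\varphi(m)|\le C(nV)^{-1}p_S+Ce^{-cn^\gamma}\le C\mathcal E.$$
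Now \eqref{key1} follows from \eqref{start}. Then \eqref{key2} follows from \eqref{avg} and \eqref{Xi}.

\smallskip
{\bf Step 5. Finite variance: proof of (i) and (ii).}
Fix an integer $k$. For $0\le j\le k$, let
$$S_j=\{y:(2-j/k)r\le|y-g|\le(5+j/k)c_0V\}.$$
For $j<k$ put $\chi_j(y)=(1-2k\operatorname{dist}(y,S_j)/r)_+$. Apply \eqref{key2} with $\varphi=\chi_j\overline\Pi/|\Pi|$ and $S=S_{j+1}$. By \eqref{stab}, $\Lambda\le C_k/r$. Since $r\ge\ep/V^2$, we find
$$cVr\,E\chi_j(m)\le C_1\ep V^{-1}E\chi_j(m)+C_k\lambda VP(m\in S_{j+1})+Ce^{-cn^\gamma}.$$
Choose $A\ge2C_1/c$; this choice does not depend on $k$. The first term on the right is then absorbed by the left side. As $r\ge n^\gamma\lambda$,
$$P(m\in S_j)\le C_kn^{-\gamma}P(m\in S_{j+1})+Ce^{-cn^\gamma}.$$
Iterating gives $P(m\in S_0)=O(n^{-k\gamma})$ for every $k$, uniformly on $\cD_n$.

On $\cD_n$ we have $\eta\ge1/n$. So $m$, $g$, $r$ and $V$ have Lipschitz constants bounded by a power of $n$. A union bound over a polynomial net shows that, with high probability, no $z\in\cD_n$ satisfies $3r\le|m-g|\le4c_0V$. By the semicircle law, $m(i)\to g(i)$. Since $\cD_n$ is connected, (i) follows.

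For (ii), fix $u\in U$ and $z=2+\delta^2u$. Then $V\asymp\delta$ and $\lambda=o(\delta)$. We first check that \eqref{typical} holds in probability with $s=s_n(u)$. We have $\Im(-1/G^{(1)}_{22})=Q_{22}$. So (i), \eqref{ball} and a union bound over the indices show that, with high probability, $|G^{(1)}_{jj}|^2\le C\Im G^{(1)}_{jj}/V$ for all $j$. Thus $n^{-1}\sum_j|B_{jj}|^2=O_P(1)$. Also $n^{-2}\|B\|_2^2=O_P(\lambda V)$. By \eqref{schur} and \eqref{form},
$$-1/\alpha=z+m+O_P(\sqrt\ep+\sqrt{\lambda V})=1+\delta s_n(u)+o_P(\delta).$$
The same holds for $\beta$.

Let $\chi\ge0$ be a cutoff with Lipschitz constant $O(1/\delta)$, equal to one for $|y-g|\le3c_0V$ and to zero for $|y-g|\ge4c_0V$. Take
$$\varphi(y)=c\,\chi(y)\,\overline{H_u((y+1)/\delta)}.$$
Then $\Lambda=O(1/\delta)$, $P(\Omega)\to1$, and the right side of \eqref{key1} is $o(\delta^2)$. By \eqref{avg}, $\kappa=o_P(\delta)$ and $Y=O_P(1)$. Hence \eqref{res} applies with $t_0=c_1/Y$, and
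$$\delta^{-2}\Xi=\int\frac{\sigma(dt)}{t-s_n(u)}+o_P(1).$$
By \eqref{avg} and \eqref{Xi}, the variables $\delta^{-2}\Xi I(\Omega)$ are bounded in $L^{4/3}$, so they are uniformly integrable. Finally, $\delta^{-2}\Pi(m)=s_n(u)^2-u+O(\delta)$ when $\chi(m)\ne0$. Dividing \eqref{key1} by $\delta^2$ therefore gives
$$E\chi(m)|H_u(s_n(u))|^2\to0.$$
Since $\chi(m)=1$ with high probability, this proves \eqref{goal}.

\smallskip
{\bf Step 6. Infinite variance: the equation for the mean.}
Now $\eta\ge\ep^2=n^{-o(1)}$. Call a quantity \emph{negligible} if it is $O(n^{-c})$, uniformly in $z$. Such a quantity is smaller than every power of $\ep$.

Changing or deleting one row and column changes the resolvent by a matrix of rank at most two and norm at most $2/\eta$. So it changes the diagonal by at most $4/\eta$ in the $\ell^1$ norm. Let $\psi$ have Lipschitz constant and supremum $n^{o(1)}$ on the disc $|y|\le1/\eta$. The bounded differences inequality gives
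\begin{equation}\label{conc}
P\Big(\Big|\frac1n\sum_j\psi(G_{jj})-E\psi(G_{11})\Big|>n^{-1/3}\Big)\le2e^{-n^{1/4}}
\end{equation}
for large $n$. The same holds with $B_{jj}$ in place of $G_{jj}$ in the sum.

We have $\|G-R\|\le|w|\eta^{-2}$, $E|w|\le Cn^{-1/2}$ and $E|G_{12}|^2\le C/(n\eta^2)$. So $E|\alpha-G_{11}|$, $E|\beta-G_{22}|$ and $E|\kappa|$ are at most $n^{-1/2+o(1)}$. Put $\bar m=Em$ and $\cM=E|G_{11}|^2$. By exchangeability and \eqref{conc},
\begin{equation}\label{indep}
E\alpha\beta=\bar m^2+O(n^{-c}),\qquad E|\alpha\beta|^2=\cM^2+O(n^{-c}).
\end{equation}

Let $G^0=(\operatorname{diag}(\alpha,\beta)^{-1}+wJ)^{-1}$, so that $G^0_{12}=-w\alpha\beta/(1-w^2\alpha\beta)$. Put
$$\varrho=\min\{\Im(-1/\alpha),\Im(-1/\beta)\}\ge\eta.$$
Then $\|G^0\|\le1/\varrho$, and
$$[G]-G^0=\kappa\,(I-w[G]J)\,J\,(I-wJG^0).$$
Let $\ell=n^{1/10}$. The quantity $|w(G_{12}-G^0_{12}-\kappa)|$ is at most $C|\kappa|\ell w^2\eta^{-2}$ for $|w|\le\ell$, and at most $3|w|/\eta$ always. We have $nE[w^2;|w|\le\ell]\le2\ell$. By \eqref{dan} and slow variation, $nE[|w|;|w|>\ell]=O(\ell^{-1/2})$. Since $Ew\kappa=0$, it follows that $nEw(G_{12}-G^0_{12})$ is negligible. So is $EW_{11}G_{11}$. Thus \eqref{start} with $\varphi=1$, together with \eqref{indep} and $nE[w^2;|w|\le1]=1$, gives
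\begin{equation}\label{mean}
\Pi(\bar m)=E\Theta(\alpha\beta)+O(n^{-c}),
\end{equation}
where
$$\Theta(v)=nE'\Big[w^2vI(|w|\le1)-\frac{w^2v}{1-w^2v}\Big],\qquad v\notin[0,\infty).$$

Let $v=\alpha\beta$. Then $|v|\le\varrho^{-2}$ and $|wv/(1-w^2v)|\le1/\varrho$. For $|w|>1$ the integrand has modulus at most $|w|/\varrho$. For $|w|\le1$ it equals $-w^4v^2/(1-w^2v)$. Considering separately $|w^2v|\le1/2$ and $|w^2v|>1/2$, we bound this by $2w^4|v|^{3/2}/\varrho$. Hence
\begin{equation}\label{Th1}
|\Theta(\alpha\beta)|\le C\ep(1+|\alpha\beta|^{3/2})/\varrho\le C\eta^{-4}.
\end{equation}
This also justifies replacing $n-1$ by $n$ in deriving \eqref{mean}.

Now assume the hypotheses of Theorem \ref{t3}. Karamata's theorem \cite{BGT} gives
$$L_n\asymp q_n=b_n^2T(b_n)/l(b_n)=n^{-o(1)}.$$
We claim that
\begin{equation}\label{Th2}
\begin{gathered}
|\Theta(v)|\le Cq_n(1+|v|^{3/2})\quad\text{for }|v|\le\eta^{-2},\\
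\Theta(v_n)/q_n\to i\pi\quad\text{if }v_n\to1\text{ and }\Im v_n<0.
\end{gathered}
\end{equation}
Let $\varpi_n$ be the measure on $(0,\infty)$ with tail $N_n(t)=T(b_n\sqrt t)/T(b_n)$. Then $N_n(t)\to1/t$, and
$$\Theta(v)/q_n=\int\Big(tvI(t\le1)-\frac{tv}{1-tv}\Big)\varpi_n(dt).$$
Karamata's theorem also gives $\int\min(t^{3/2},1)\varpi_n(dt)\le C$. For $t\ge C/b_n^2$, the measure $\varpi_n$ has a density $k_n$ with $tk_n(t)+t^2|k_n'(t)|\le CN_n(t)$. In particular, $k_n\to t^{-2}$ locally uniformly, with locally bounded derivatives.

Put $t_0=1/|v|\ge\eta^2$. Outside $[t_0/2,2t_0]$ the integrand is at most $2(1+|v|^{3/2})\min(t^{3/2},1)$ in modulus. On this interval we have a Cauchy integral of a Lipschitz density, whose pole $1/v$ is at distance at least $t_0/2$ from the endpoints. Subtracting $k_n(t_0)$ from the density bounds the contribution by $CN_n(t_0/2)\le C(1+|v|^{3/2})$. This proves the first claim.

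When $v_n\to1$, neighborhoods of $0$ and $\infty$ contribute uniformly little. By Plemelj's formula, the limit is
$$i\pi+\lim_{\theta\downarrow0}\Big(-\int_0^{1-\theta}\frac{dt}{1-t}+\int_{1+\theta}^\infty\frac{dt}{t(t-1)}\Big)=i\pi .$$
This proves \eqref{Th2}.

\smallskip
{\bf Step 7. Infinite variance: completion of the proof.}
Put $\omega=\ep/V$ in cases (i) and (ii), and $\omega=\ep$ in case (iii). Thus $r=A\omega/V$, and $\ep/V^2\le C/A$ on $\cD_n$. We show that there are constants $\cM_0\ge1$ and $A$ such that, for large $n$ and $z\in\cD_n$,
\begin{equation}\label{boot}
|\bar m-g|\le c_0V,\ \ \cM\le2\cM_0\quad\Longrightarrow\quad|\bar m-g|\le r/2,\ \ \cM\le\cM_0 .
\end{equation}

Assume the left side. By \eqref{schur}, \eqref{form} and \eqref{conc},
\begin{equation}\label{lln}
P(|1/\alpha+z+\bar m|>t)\le C\ep(1+\cM_0t^{-2}),\qquad t\ge\ep .
\end{equation}
Take $t=c_0V$ and recall that $z+g=-1/g$. If $A$ is large in terms of $\cM_0$, then $|1/\alpha-1/g|\le2c_0V$ with probability at least $1/2$. On this event $|\alpha-g|\le4c_0V$, so $\Im\alpha\ge cV$ by \eqref{stab}.

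Let $\xi_j=\min(1,\Im B_{jj}/V)$. By \eqref{conc}, $n^{-1}\sum_j\xi_j\ge c_2$ except with negligible probability, where $c_2>0$ is absolute. Given such a $B$, the sum
$$\sum_j\xi_jW_{1j}^2I(|W_{1j}|\le1)$$
has independent nonnegative terms and mean at least $c_2$. The second moments of its terms add up to at most $\ep$. By the lower tail inequality for such sums, it is below $c_2/2$ with probability at most $\exp(-c_2^2/(8\ep))$. By \eqref{off} with $\ell=n^{1/10}$, the off-diagonal part of $\bx_1^TB\bx_1$ is negligible except with negligible probability. So \eqref{schur}, and its analogue for $\beta$, give
\begin{equation}\label{varrho}
P(\varrho<c_2V/3)=O(\ep^k)\qquad\text{for every }k .
\end{equation}

Since $|\alpha|^2\le\Im\alpha/\varrho$ and $|\alpha|\le1/\eta$, we get
$$\cM\le\frac{3\,\Im\bar m}{c_2V}+o(1).$$
The right side is bounded by an absolute constant. We take $\cM_0\ge1$ to be such a constant, and only then choose $A$. By \eqref{indep}--\eqref{Th2} and \eqref{varrho}, $|\Pi(\bar m)|\le C\omega$, with $C$ independent of $A$. Then \eqref{stab} gives $|\bar m-g|\le C\omega/V\le r/2$ for large $A$. This proves \eqref{boot}.

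At $z=i$ we have $\cM\le1$, and $\bar m\to g$ by the semicircle law. Both $\bar m$ and $\cM$ are continuous on the connected set $\cD_n$. So the conclusion of \eqref{boot} holds throughout $\cD_n$. The bound on $|m-g|$ in (i) and (iii) now follows from \eqref{conc} and a union bound over a polynomial net.

Finally, fix $u\in U$ and $z=2+\delta^2u$. Then $\omega\asymp\delta^2$, and $s_n(u)=Es_n(u)+o_P(1)$ by \eqref{conc}. By \eqref{indep}, \eqref{Th1}, \eqref{Th2} and \eqref{varrho}, the variables $\delta^{-2}\Theta(\alpha\beta)$ are bounded in $L^{4/3}$.

In case (ii), $\ep=o(\delta^2)$. So \eqref{lln} shows that $\alpha$ and $\beta$ satisfy \eqref{typical} in probability, with $s=Es_n(u)$. For $\alpha\beta$ near $1$,
$$\Theta(\alpha\beta)=nE'[wG^0_{12};|w|>1/2]+O(\ep).$$
By \eqref{res} with $\kappa=0$, we get $\delta^{-2}\Theta(\alpha\beta)=\int(t-s)^{-1}\sigma(dt)+o_P(1)$.

In case (iii), \eqref{lln} shows that $\alpha,\beta\to-1$ in probability. Both lie in $\Cp$, so $\Im(\alpha\beta)<0$ with high probability. By \eqref{Th2}, $\delta^{-2}\Theta(\alpha\beta)\to i\pi$ in probability.

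In both cases uniform integrability lets us divide \eqref{mean} by $\delta^2$ and conclude that $H_u(Es_n(u))\to0$. This gives \eqref{goal} and completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{A} A. Aggarwal, Bulk universality for generalized Wigner matrices with few moments, \emph{Probab. Theory Related Fields} 173 (2019); arXiv:1612.00421.

\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BK} F. Benaych-Georges and A. Knowles, Lectures on the local semicircle law for Wigner matrices, arXiv:1601.04055.

\bibitem{BM} F. Benaych-Georges and A. Maltsev, Fluctuations of linear statistics of half-heavy-tailed random matrices, \emph{Stochastic Process. Appl.} 126 (2016); arXiv:1410.5624.

\bibitem{B} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

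\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BBP} G. Biroli, J.-P. Bouchaud and M. Potters, On the top eigenvalue of heavy-tailed random matrices, \emph{Europhys. Lett.} 78 (2007); arXiv:cond-mat/0609070.

\bibitem{BG} C. Bordenave and A. Guionnet, Localization and delocalization of eigenvectors for heavy-tailed random matrices, \emph{Probab. Theory Related Fields} 157 (2013).

\bibitem{D} S. Diaconu, More limiting distributions for eigenvalues of Wigner matrices, arXiv:2203.08712.

\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, Local semicircle law and complete delocalization for Wigner random matrices, \emph{Comm. Math. Phys.} 287 (2009); arXiv:0803.0542.

\bibitem{EYY} L. Erd\H os, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, \emph{Adv. Math.} 229 (2012); arXiv:1007.4652.

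\bibitem{GNT} F. G\"otze, A. Naumov and A. Tikhomirov, Local semicircle law under fourth moment condition, \emph{J. Theoret. Probab.} 33 (2020).

\bibitem{GNTT} F. G\"otze, A. Naumov, A. Tikhomirov and D. Timushev, On the local semicircular law for Wigner ensembles, \emph{Bernoulli} 24 (2018), 2358--2400.

\bibitem{LS} J. O. Lee and K. Schnelli, Local law and Tracy--Widom limit for sparse random matrices, \emph{Probab. Theory Related Fields} 171 (2018); arXiv:1605.08767.

\bibitem{P} S. P\'ech\'e, The largest eigenvalue of small rank perturbations of Hermitian random matrices, \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no. 82.

\bibitem{W} E. P. Wigner, On the distribution of the roots of certain symmetric matrices, \emph{Ann. of Math.} 67 (1958).

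\bibitem{Z} W. Zhou, New estimators of spectral distributions of Wigner matrices, arXiv:1107.2714.

\end{thebibliography}

\end{document}
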